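# A short proof of the optimality of cross-validated model averaging for global Fréchet regression

Claude

*Autonomous unpublished manuscript*

**AMS 2020 subject classifications:** primary 62R20; secondary 62J02

**Keywords:** Asymptotic optimality; Cross-validation; Global Fréchet regression; Model averaging

**Abstract.** Kurisu and Otsu (2025) showed that the weighted Fréchet mean of a fixed number of global Fréchet regressions is uniformly consistent, and that leave-one-out cross-validation selects weights whose final prediction error is asymptotically minimal. This note derives both assertions from one deterministic stability lemma and one expectation bound, without empirical process theory. The data are independent and identically distributed with bounded predictors and responses, the candidate fits are uniformly consistent, and the population averages are uniformly well-separated minimizers. For optimality, the population prediction error is also bounded away from zero. These conditions are part of the original assumptions. The remaining ones, including Hölder continuity in the weights, are not needed.

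## 1. Introduction

Responses such as distributions, covariance matrices and directions are naturally treated as points of a metric space. The global Fréchet regression of Petersen and Müller [6] carries least squares over to such responses. When several sets of predictors are available, one may combine the resulting fits instead of choosing among them, and the weights must then be learned from the data.

Kurisu and Otsu [4] combine the fits by a weighted Fréchet mean and choose the weights by leave-one-out cross-validation. Their Theorem 1 asserts uniform consistency of the average and asymptotic optimality of the weights. Its proof uses weak convergence of random functions, two asymptotic equicontinuity arguments and a maximal inequality with bracketing entropy. We know of no other proof for general metric spaces. Yan et al. [11] establish a related optimality property of $K$-fold cross-validation for univariate distributions, where quantile functions can be averaged linearly. Yu et al. [12] treat general losses for linear averages of vector-valued predictions, by means of stochastic equicontinuity.

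This note proves the whole theorem of [4] by elementary means, under a subset of its assumptions. The idea is to perturb the fits and the weights at the same time. Estimating the fits and rounding the weights both change the objective of the Fréchet mean by a uniformly small amount, so both are controlled by the separation condition that [4] already imposes. With no rounding, this gives uniform consistency. With rounding to a finite set, it reduces optimality to the convergence of finitely many averages of bounded independent variables.

The individual devices are known. The comparison of minimizers is the standard one for M-estimators [9, Theorem 5.7]. Finite nets are classical in uniform laws of large numbers [3, 5] and are used for cross-validation in [8]. Controlling deleted-sample fits in expectation is familiar from [1, 2, 7]. Inequality (1) below, and the use of the population risk as an intermediary between the two criteria, are taken from [4]. The contribution here is the shorter argument and the removal of hypotheses that it permits.

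Section 2 defines the estimator, Section 3 states and discusses the theorem, and Section 4 contains the proof.

## 2. Model averaging estimator

Let $(\mathbb Y,d)$ be a metric space. Let $\mathcal D_n=\{(X_i,Y_i)\}_{i=1}^n$ consist of independent copies of a pair $(X,Y)\in\mathbb R^M\times\mathbb Y$ that is independent of $\mathcal D_n$. The dimension $M$ is fixed. For $j\in\{1,\dots,M\}$, write $x^{(j)}$ for the first $j$ coordinates of $x\in\mathbb R^M$. The $j$th global Fréchet regression and its estimator are

$$
L_j(x)=\arg\min_{\eta\in\mathbb Y}\mathbb E\big[\{1+(x^{(j)}-\mu_j)^\top\Sigma_j^{-1}(X^{(j)}-\mu_j)\}\,d^2(Y,\eta)\big],
$$

$$
\hat L_j(x)=\arg\min_{\eta\in\mathbb Y}\frac1n\sum_{i=1}^n\{1+(x^{(j)}-\hat\mu_j)^\top\hat\Sigma_j^{-1}(X_i^{(j)}-\hat\mu_j)\}\,d^2(Y_i,\eta),
$$

where $\mu_j,\Sigma_j$ are the mean and covariance matrix of $X^{(j)}$, and $\hat\mu_j,\hat\Sigma_j$ are their empirical versions.

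For $w$ in the simplex $\mathbb W=\{w\in[0,1]^M:\sum_j w_j=1\}$, put

$$
R(w,x,\eta)=\sum_{j=1}^M w_j\,d^2(L_j(x),\eta),\qquad
\hat R(w,x,\eta)=\sum_{j=1}^M w_j\,d^2(\hat L_j(x),\eta).
$$

The population average $m_\oplus(w,x)$ and the model averaging estimator $\hat m_\oplus(w,x)$ minimize these two functions over $\eta\in\mathbb Y$, respectively. A subscript $-i$ indicates that a statistic is recomputed from the $n-1$ observations other than $(X_i,Y_i)$. The final prediction error, the cross-validation criterion and the selected weights are

$$
\mathrm{FPE}_n(w)=\mathbb E[d^2(Y,\hat m_\oplus(w,X))\mid\mathcal D_n],\qquad
\mathrm{CV}_n(w)=\frac1n\sum_{i=1}^n d^2(Y_i,\hat m_{\oplus,-i}(w,X_i)),
$$

$$
\hat w\in\arg\min_{w\in\mathbb W}\mathrm{CV}_n(w).
$$

As in [4], these definitions presuppose that $L_j$, $\hat L_j$ and $\hat w$ exist and that the expectations are defined.

## 3. Optimality

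Fix $B>0$, let $\mathbb B=\{x\in\mathbb R^M:\|x\|_{\ell^2}\le B\}$, and define

$$
\Delta_n=\max_{1\le j\le M}\sup_{x\in\mathbb B}d(\hat L_j(x),L_j(x)),\qquad
r(w)=\mathbb E[d^2(Y,m_\oplus(w,X))].
$$

**Assumption 1.**

**B1.** The space $\mathbb Y$ is bounded, $\mathbb P(X\in\mathbb B)=1$, and $\Delta_n\xrightarrow{p}0$.

**B2.** Almost surely, $m_\oplus(w,x)$ and $\hat m_\oplus(w,x)$ exist for all $w\in\mathbb W$ and $x\in\mathbb B$. For each $\varepsilon>0$, with $\inf\emptyset=\infty$,

$$
\gamma(\varepsilon):=\inf_{w\in\mathbb W,\,x\in\mathbb B}\ \inf_{\eta:\,d(\eta,m_\oplus(w,x))>\varepsilon}\{R(w,x,\eta)-R(w,x,m_\oplus(w,x))\}>0 .
$$

**B3.** There is $\kappa>0$ such that $r(w)\ge\kappa$ for all $w\in\mathbb W$.

These conditions compare with A1–A4 of [4] as follows.

- A1 is B1 together with total boundedness of $\mathbb Y$ and continuity of each $L_j$.
- A2 is B2 together with uniqueness of $\hat m_\oplus$ and a separation condition on the random objective $\hat R$.
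- A3 requires $w\mapsto m_\oplus(w,x)$ to be Hölder continuous, uniformly in $x\in\mathbb B$. It has no counterpart here.
- A4 is B3.

Each part of the following result therefore implies the corresponding part of Theorem 1 in [4].

**Theorem 1.**

*(i) Under B1 and B2, as $n\to\infty$,*

$$
\sup_{w\in\mathbb W,\,x\in\mathbb B}d(\hat m_\oplus(w,x),m_\oplus(w,x))\xrightarrow{p}0 .
$$

*(ii) Under B1–B3, as $n\to\infty$,*

$$
\frac{\mathrm{FPE}_n(\hat w)}{\inf_{w\in\mathbb W}\mathrm{FPE}_n(w)}\xrightarrow{p}1 .
$$

**Remark 1.** Display (5) of [4] bounds a term built from the $n$ deleted-sample estimators by the error of the full-sample estimator. That passage requires a further argument, which the proof below supplies. We do not show that all deleted-sample fits are accurate at once. It is enough that the expected fraction of inaccurate ones tends to zero, and this is immediate from B1.

Two examples show how B2 can be checked.

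**Example 1** (*Convex subsets of a Hilbert space*). Let $\mathbb Y$ be a bounded convex subset of a Hilbert space. This includes the distributions on a compact interval with the Wasserstein metric, identified with their quantile functions. Then $m_\oplus=\sum_jw_jL_j$ and $\hat m_\oplus=\sum_jw_j\hat L_j$. Expanding the squares gives $R(w,x,\eta)-R(w,x,m_\oplus(w,x))=d^2(\eta,m_\oplus(w,x))$, so B2 holds with $\gamma(\varepsilon)\ge\varepsilon^2$.

**Example 2** (*Spheres and other compact spaces*). Suppose that $\mathbb Y$ is compact, each $L_j$ is continuous on $\mathbb B$, and each $R(w,x,\cdot)$ has only one minimizer. Then B2 holds. Existence follows from compactness. If $\gamma(\varepsilon)=0$, take a sequence $(w_k,x_k,\eta_k)$ along which the expression in B2 tends to zero, and pass to a subsequence on which $(w_k,x_k,\eta_k,m_\oplus(w_k,x_k))\to(w,x,\eta,\eta')$. Since $R$ is jointly continuous, both $\eta$ and $\eta'$ minimize $R(w,x,\cdot)$. But $d(\eta,\eta')\ge\varepsilon$, a contradiction. In this setting, B1 and B3 thus yield optimality with no Hölder estimate for the Fréchet mean.

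## 4. Technical details

Dividing $d$ by a positive constant leaves the estimators and the ratio in (ii) unchanged, and preserves B1–B3 with rescaled $\gamma$ and $\kappa$. We may therefore assume $d\le1$. Factoring the difference of squares and using the triangle inequality gives

$$
|d^2(a,c)-d^2(b,c)|\le 2d(a,b),\qquad a,b,c\in\mathbb Y. \tag{1}
$$

We discard the null event on which a minimizer fails to exist or some $X_i$ lies outside $\mathbb B$.

**Lemma 1.** *Assume B2 and $d\le 1$. Let $\varepsilon>0$ and $0<\delta<\gamma(\varepsilon)/6$. For any sample with $\Delta_n\le\delta$, any $w,v\in\mathbb W$ with $\|w-v\|_{\ell^1}\le\delta$, and any $x\in\mathbb B$,*

$$
d(\hat m_\oplus(w,x),m_\oplus(v,x))\le\varepsilon .
$$

**Proof.** For every $\eta\in\mathbb Y$, inequality (1) and $d\le 1$ give

$$
\begin{aligned}
|\hat R(w,x,\eta)-R(v,x,\eta)|
&\le|\hat R(w,x,\eta)-R(w,x,\eta)|+|R(w,x,\eta)-R(v,x,\eta)|\\
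&\le2\Delta_n+\|w-v\|_{\ell^1}\le3\delta .
\end{aligned}
$$

Put $\hat\eta=\hat m_\oplus(w,x)$ and $\eta_0=m_\oplus(v,x)$. Since $\hat\eta$ minimizes $\hat R(w,x,\cdot)$,

$$
R(v,x,\hat\eta)\le\hat R(w,x,\hat\eta)+3\delta\le\hat R(w,x,\eta_0)+3\delta\le R(v,x,\eta_0)+6\delta .
$$

As $6\delta<\gamma(\varepsilon)$, this forces $d(\hat\eta,\eta_0)\le\varepsilon$. □

**Proof of Theorem 1.** (i) By Lemma 1 with $v=w$, the supremum exceeds $\varepsilon$ with probability at most $\mathbb P(\Delta_n>\delta)$, which tends to zero by B1.

(ii) Fix $\varepsilon\in(0,\kappa/3)$ and take $\delta$ as in Lemma 1. Choose a finite set $\mathbb V\subset\mathbb W$, independent of $n$, such that each $w\in\mathbb W$ has a rounding $[w]\in\mathbb V$ with $\|w-[w]\|_{\ell^1}\le\delta$. Let $I_0$ be the indicator of $\{\Delta_n>\delta\}$ and $I_i$ that of $\{\Delta_{n,-i}>\delta\}$. Define

$$
r_n(v)=\frac1n\sum_{i=1}^n d^2(Y_i,m_\oplus(v,X_i)),\qquad
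\xi_n=I_0+\frac1n\sum_{i=1}^nI_i+\sum_{v\in\mathbb V}|r_n(v)-r(v)| .
$$

Each deleted sample has the law of $\mathcal D_{n-1}$, and each $r_n(v)$ has mean $r(v)$ and variance at most $1/n$. Hence, by B1,

$$
\mathbb E[\xi_n]\le\mathbb P(\Delta_n>\delta)+\mathbb P(\Delta_{n-1}>\delta)+\frac{|\mathbb V|}{\sqrt n}\to0 . \tag{2}
$$

For all $w\in\mathbb W$, $x\in\mathbb B$ and $y\in\mathbb Y$,

$$
|d^2(y,\hat m_\oplus(w,x))-d^2(y,m_\oplus([w],x))|\le2\varepsilon+I_0 . \tag{3}
$$

This follows from Lemma 1 and (1) if $I_0=0$, and from $d\le1$ if $I_0=1$. The same reasoning, applied to the $i$th deleted sample, gives (3) with $\hat m_{\oplus,-i}$ and $I_i$ in place of $\hat m_\oplus$ and $I_0$. Integrate (3) against the law of $(X,Y)$. Evaluate its $i$th deleted version at $(X_i,Y_i)$, average over $i$, and use the last term of $\xi_n$ to replace $r_n([w])$ by $r([w])$. We obtain, simultaneously for all $w\in\mathbb W$,

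$$
|\mathrm{FPE}_n(w)-r([w])|\le2\varepsilon+\xi_n,\qquad
|\mathrm{CV}_n(w)-r([w])|\le2\varepsilon+\xi_n . \tag{4}
$$

By (2) and Markov's inequality, the event $\{\xi_n\le\varepsilon\}$ has probability tending to one. On this event, (4) and B3 give $\mathrm{FPE}_n(w)\ge\kappa-3\varepsilon$ for all $w$. Also, by (4) and the definition of $\hat w$,

$$
\mathrm{FPE}_n(\hat w)\le\mathrm{CV}_n(\hat w)+6\varepsilon\le\mathrm{CV}_n(w)+6\varepsilon\le\mathrm{FPE}_n(w)+12\varepsilon
$$

for all $w$. Therefore, with probability tending to one,

$$
1\le\frac{\mathrm{FPE}_n(\hat w)}{\inf_{w\in\mathbb W}\mathrm{FPE}_n(w)}\le1+\frac{12\varepsilon}{\kappa-3\varepsilon}.
$$

Since $\varepsilon$ can be taken arbitrarily small, (ii) follows. □

**Remark 2** (*Measurability*). If the suprema are not measurable, read B1 and Theorem 1 in outer probability on the product space, as in [10]. For each $k$, enclose $\{\Delta_k>\delta\}$ in a measurable set of samples whose probability equals its outer probability. Let $I_0$ and $I_i$ indicate that the respective sample lies in this set. The proof is then unchanged.

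## References

[1] O. Bousquet, A. Elisseeff, Stability and generalization, J. Mach. Learn. Res. 2 (2002) 499–526.

[2] L. Devroye, T.J. Wagner, Distribution-free performance bounds for potential function rules, IEEE Trans. Inform. Theory 25 (5) (1979) 601–604.

[3] R.I. Jennrich, Asymptotic properties of non-linear least squares estimators, Ann. Math. Statist. 40 (2) (1969) 633–643.

[4] D. Kurisu, T. Otsu, Model averaging for global Fréchet regression, J. Multivariate Anal. 207 (2025) 105416.

[5] W.K. Newey, Uniform convergence in probability and stochastic equicontinuity, Econometrica 59 (4) (1991) 1161–1167.

[6] A. Petersen, H.-G. Müller, Fréchet regression for random objects with Euclidean predictors, Ann. Statist. 47 (2) (2019) 691–719.

[7] W.H. Rogers, T.J. Wagner, A finite sample distribution-free performance bound for local discrimination rules, Ann. Statist. 6 (3) (1978) 506–514.

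[8] M.J. van der Laan, S. Dudoit, A.W. van der Vaart, The cross-validated adaptive epsilon-net estimator, Statist. Decisions 24 (3) (2006) 373–395.

[9] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[10] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, second ed., Springer, 2023.

[11] X. Yan, X. Zhang, P. Zhao, Frequentist model averaging for global Fréchet regression, IEEE Trans. Inform. Theory 71 (3) (2025), doi:10.1109/TIT.2024.3520979.

[12] D. Yu, X. Zhang, H. Liang, Unified optimal model averaging with a general loss function based on cross-validation, arXiv:2412.09804 (2024).
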